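# Optimal Kernels for Auditing Differential Privacy in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized kernel Rényi divergence is a lower bound on the privacy loss of a black-box mechanism that can be estimated from samples in any dimension. We ask how large this bound can be made by choosing the kernel, when the mechanism adds Gaussian noise in $\mathbb R^d$ and the auditor does not know in which direction the data moves the output. We determine the limit of the optimum over all kernels as $d\to\infty$. It is the logarithm of the top eigenvalue of an explicit matrix of Hermite moments, and an RBF kernel attains it. In particular, no kernel detects any privacy loss unless the regularization is at most $d^{-1+o(1)}$, and at a fixed Rényi order the regularization must be exponentially small in $d$.

## 1 Introduction

A differential privacy (DP) guarantee (Dwork et al., 2006) bounds the discrepancy between the output laws of a mechanism on adjacent datasets. An audit tries to refute the guarantee from samples. For high-dimensional outputs, Domingo-Enrich and Mroueh (2022), building on Bach (2022), proposed the *regularized kernel Rényi divergence* (RKRD), which compares the covariance operators of the two laws in a reproducing kernel Hilbert space. They proved that DP bounds the RKRD, and gave an estimator with a parametric rate. Later works study the estimation of related divergences (Chazal et al., 2024) and other black-box audits (González et al., 2025; Ribero et al., 2026; Kim et al., 2026).

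An accurate estimate of the RKRD only helps if the RKRD itself is large. This raises a question that, to our knowledge, has not been considered: *how much of the privacy loss does the best kernel retain?* We answer it for the Gaussian mechanism, and more generally for any alternative that differs from a Gaussian along one unknown direction.

For particular kernels, two-sample tests are known to lose power in high dimensions and to detect only low-order moments (Reddi et al., 2014; Yan and Zhang, 2022). Regression with rotation-invariant kernels has a staircase behavior governed by polynomial degree (Ghorbani et al., 2021), and dimension counting limits linear approximation with any kernel (Hsu, 2025). These arguments do not cover the RKRD of an arbitrary kernel, which is a nonlinear spectral functional of two noncommuting operators.

The closest technique is that of Lee, Raghavendra and Steurer (2015). They showed that sums of squares from any small space of functions on the discrete cube are no stronger than sums of squares of low-degree polynomials. Kothari and Lin (2026) and Pelleriti and Pokutta (2026) reach exponential sizes. These results are analogous to our case of infinite Rényi order, and they locate the critical size up to a constant factor in its exponent. We need the exact exponent, as well as the exact value of the divergence at finite orders.

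Our contributions are the following:

- We prove an asymptotic upper bound on the RKRD that holds for every kernel, and we show that the RBF kernel attains it. When the regularization is polynomially small, the median bandwidth is optimal (Section 3).
- We show that the bound persists for kernels learned from $o(d/\log(1/\lambda))$ samples, where $\lambda$ is the regularization, and that this sample size cannot be increased in general (Section 4).
- We find the threshold on $\varepsilon$ below which the RKRD can refute a false $(\varepsilon,\delta)$-DP claim about the Gaussian mechanism (Section 5).

## 2 Framework

A kernel on $\mathbb R^d$ is a function $k(x,y)=\langle\varphi(x),\varphi(y)\rangle$, where $\varphi$ is a measurable map into the unit sphere of a separable Hilbert space $\mathcal H$. We assume no smoothness or invariance. We write $|\cdot|$ for the norm of a vector, $\|\cdot\|_\alpha$ for the Schatten norm of an operator, and $\|\cdot\|=\|\cdot\|_\infty$. We let $G\sim N(0,1)$, and set $\|f\|_{L^s}=(\mathbb E|f(G)|^s)^{1/s}$. The orthonormal Hermite polynomials are $h_0,h_1,\dots$.

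**The regularized kernel Rényi divergence.** The covariance operator of a law $p$ is $\Sigma_p=\mathbb E_{x\sim p}[\varphi(x)\varphi(x)^*]$. For $\lambda>0$ and $\alpha\in(1,\infty]$, the RKRD is
$$
D_{\alpha,\lambda}(\Sigma_p\|\Sigma_q)=\frac{\alpha}{\alpha-1}\log\Big\|(\Sigma_q+\lambda \mathrm{Id})^{\frac{1-\alpha}{2\alpha}}\,\Sigma_p\,(\Sigma_q+\lambda \mathrm{Id})^{\frac{1-\alpha}{2\alpha}}\Big\|_\alpha .
$$
At $\alpha=\infty$ it is the least $\varepsilon$ such that $\Sigma_p\preceq e^\varepsilon(\Sigma_q+\lambda\mathrm{Id})$.

We use the following facts from Domingo-Enrich and Mroueh (2022, Propositions 2 and 9 and their proofs), which rest on Müller-Lennert et al. (2013). The RKRD is nondecreasing in $\alpha$, nonincreasing in $\lambda$, and at most the classical Rényi divergence $D_\alpha(p\|q)$. Moreover, $(\varepsilon,\delta)$-DP implies $D_{\alpha,\delta e^{-\varepsilon}}\le\varepsilon$ for all kernels and orders. The audit tests this last inequality.

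**Mechanisms with an unknown direction.** A *profile* is a continuous function $r:\mathbb R\to[0,\infty)$ such that $r(t)\le Ce^{c|t|}$ for some $C,c>0$. It is *normalized* if $\mathbb E\,r(G)=1$. Given a normalized profile and a unit vector $u\in\mathbb R^d$, let
$$
q=N(0,\mathrm{Id}_d),\qquad dp_u(x)=r(u\cdot x)\,dq(x),\qquad \mathsf D(k,u)=D_{\alpha,\lambda}(\Sigma_{p_u}\|\Sigma_q).
$$
Consider the Gaussian mechanism with noise level $\sigma$, on two datasets whose query values are at distance $\Delta$. After centering and scaling, it has the profile
$$
r_\mu(t)=e^{\mu t-\mu^2/2},\qquad \mu=\Delta/\sigma .
$$
The mixtures of $1$ and $r_\mu$ that arise from subsampling are also profiles. The auditor may know $q$ and $r$, but chooses the kernel without knowing $u$.

**The visible privacy loss.** For a profile $r$, an integer $j\ge0$ and $\theta\in[0,1]$, let $\Lambda_j(r,\theta)$ be the largest eigenvalue of the matrix
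$$
\Big[\theta^{(n+n')/2}\,\mathbb E\big[r(G)h_n(G)h_{n'}(G)\big]\Big]_{0\le n,n'\le j},
$$
with the convention $0^0=1$. Let $\Lambda_\infty=\sup_j\Lambda_j$. For normalized $r$, we call
$$
\varepsilon_j(\theta)=\log\Lambda_j(r,\theta)
$$
the *visible privacy loss*. It vanishes if $j=0$ or $\theta=0$. The next proposition, proven in Appendix A, describes its size.

**Proposition 1.** *For every profile and every $\theta<1$, we have $\Lambda_\infty(r,\theta)\le\|r\|_{L^{(1+\theta)/(1-\theta)}}$. For $r=r_\mu$ with $\mu>0$,*
$$
\varepsilon_1(1)=2\operatorname{arsinh}(\mu/2),\qquad \varepsilon_j(1)\le2\mu\sqrt j,\qquad \varepsilon_\infty(\theta)=\frac{\mu^2\theta}{1-\theta}\quad(\theta<1).
$$

## 3 The largest divergence over all kernels

We fix a normalized profile and let $d\to\infty$. The parameters $\lambda$ and $\alpha$ may depend on $d$. We set
$$
L=\log(1/\lambda),\qquad b=d/L,
$$
and assume that
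$$
\lambda\to0,\qquad b\to\infty,\qquad \frac{L}{\log d}\to\kappa\in[0,\infty],\qquad b^{-1/\alpha}\to\theta\in[0,1]. \tag{1}
$$
Up to subsequences, this covers every order and every vanishing regularization $\lambda=e^{-o(d)}$. If $\kappa<\infty$, then $\lambda=d^{-\kappa+o(1)}$ and $\theta=\lim d^{-1/\alpha}$. From now on $j=\lfloor\kappa\rfloor$, with $\lfloor\infty\rfloor=\infty$.

**Theorem 1 (Upper bound for all kernels).** *Assume (1), and let $u$ be uniform on the unit sphere. For every sequence of kernels $k_d$ and every $\eta>0$,*
$$
\Pr\big(\mathsf D(k_d,u)>\varepsilon_j(\theta)+\eta\big)\to0 .
$$

**Theorem 2 (Optimality of the RBF kernel).** *Assume (1), with $\theta>0$ and $\kappa\notin\{1,2,\dots\}$. Let $k_d(x,y)=\exp(-|x-y|^2/\ell^2)$, where $\ell^2\asymp d$ if $\kappa<\infty$, and $\ell^2\asymp b\log^2b$ if $\kappa=\infty$. Then $\mathsf D(k_d,u)$ does not depend on $u$, and it converges to $\varepsilon_j(\theta)$.*

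The median heuristic gives $\ell^2\asymp d$, so it is optimal in the polynomial range. When $\theta=0$, the upper bound is attained by the constant kernel (infinite bandwidth), whose RKRD is $-\log(1+\lambda)$. Hence we obtain the answer to our question.

**Corollary 1.** *Under (1), if $\kappa\notin\{1,2,\dots\}$, then*
$$
\lim_{d\to\infty}\ \sup_k\ \inf_{|u|=1}\ D_{\alpha,\lambda}(\Sigma_{p_u}\|\Sigma_q)=\varepsilon_{\lfloor\kappa\rfloor}(\theta).
$$

The regularization decides how many Hermite polynomials are available, and the order decides how much each one is damped. For the Gaussian mechanism with $\lambda=d^{-\kappa}$, the limit is as follows.

| | $\alpha\ll\log d$ | $d^{-1/\alpha}\to\theta\in(0,1)$ | $\alpha\gg\log d$ |
|---|---|---|---|
| $0<\kappa<1$ | $0$ | $0$ | $0$ |
| $1<\kappa<2$ | $0$ | $\varepsilon_1(\theta)$ | $2\operatorname{arsinh}(\mu/2)$ |
| $j<\kappa<j+1$ | $0$ | $\varepsilon_j(\theta)\le\frac{\mu^2\theta}{1-\theta}$ | $\varepsilon_j(1)\le2\mu\sqrt j$ |

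For comparison, the classical Rényi divergence is $\alpha\mu^2/2$ in every dimension.

Both theorems are proven in Appendix B. The difficulty in Theorem 1 is that nothing is known about $\varphi$ as a function of $x$. We therefore fix $x$ and expand in Hermite polynomials in the component of $u$ along $x$. As in Lee et al. (2015), we test the operator to be bounded against a function of itself, which has low degree once it is restricted to few variables. The exact damping factor $\theta$ comes from complex interpolation between the orders $1$ and $\infty$, a method that Beigi (2013) applied to the quantum Rényi divergence.

## 4 Learning the kernel from samples

Domingo-Enrich and Mroueh suggest learning the kernel. The next theorem, proven in Appendix C, shows how many training samples are needed before this can help.

**Theorem 3 (Learned kernels).** *Assume (1), and let $u$ be uniform on the sphere. Allow $k_d$ to depend on $m$ independent samples from $p_u$, and on any number of samples from $q$.*

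1. *If $m=o(b)$, the conclusion of Theorem 1 still holds.*
2. *If $m/b\to\infty$, $r=r_\mu$ with $\mu>0$, and $\alpha=\infty$, there is a learned kernel for which $\mathsf D(k_d,u)\to\infty$ in probability.*

## 5 Auditing the Gaussian mechanism with the best kernel

In this section $r=r_\mu$ for a fixed $\mu>0$, and the kernel is not learned. The proofs are in Appendix D.

**Testing for $(\varepsilon,\delta)$-DP.** Fix $\varepsilon>0$ and a non-integer $\kappa\in(0,\infty)$, and let $\delta=d^{-\kappa}$ and $\lambda=\delta e^{-\varepsilon}$. By the exact privacy curve of Balle and Wang (2018), the smallest valid privacy parameter at this $\delta$ is $(1+o(1))\mu\sqrt{2\kappa\log d}$. Thus the claim of $(\varepsilon,\delta)$-DP is false for large $d$. An auditor may compare the two datasets in either order.

**Corollary 2.** *If $\varepsilon<\varepsilon_j(1)$ and $\alpha/\log d\to\infty$, the RBF kernel with $\ell^2\asymp d$ satisfies $\mathsf D(k_d,u)>\varepsilon$ for all $u$ and all large $d$. If $\varepsilon>\varepsilon_j(1)$, then for every sequence of kernels, with probability tending to one over $u$,*
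$$
D_{\alpha,\lambda}(\Sigma_{p_u}\|\Sigma_q)\le\varepsilon\quad\text{and}\quad D_{\alpha,\lambda}(\Sigma_q\|\Sigma_{p_u})\le\varepsilon\qquad\text{for all }\alpha .
$$

In the second case the inequalities being tested are true. A valid test of them therefore has asymptotic power at most its level, whatever its sample size. By Proposition 1, the audit recovers at most a fraction $(1+o(1))\sqrt{2/\log d}$ of the true privacy parameter. If $\kappa<1$, it refutes no claim at all, however large $\mu$ is.

**Testing for Rényi DP at a fixed order.** Here the dimension imposes an exponential cost through $\lambda$.

**Corollary 3.** *Fix $\alpha\in(1,\infty)$ and let $\lambda\to0$. Then $\sup_k\inf_u\mathsf D(k,u)\to0$ if and only if $\log(1/\lambda)=o(d)$.*

The rejections reported by Domingo-Enrich and Mroueh use $d=30$, $\alpha=12$ and $\lambda\approx d^{-1.85}$, so that $d^{-1/\alpha}\approx0.75$. These values correspond to the nonzero part of the table. Staying in that part as $d$ grows requires changing both $\alpha$ and $\lambda$.

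## 6 Conclusion

We found the largest privacy loss that the RKRD can certify in high dimensions against an unknown direction, and showed that the RBF kernel achieves it. For polynomially small regularization, the audit needs $\lambda\le d^{-1+o(1)}$ and an order at least proportional to $\log d$. Our results are asymptotic and concern the population divergence. They do not describe the transition at positive integer $\kappa$, where we give only the upper bound, and they do not treat anisotropic noise.

## A Proofs of Section 2

***Proof of Proposition 1.*** For $f=\sum_n a_nh_n$, let $f_\theta=\sum_n\theta^{n/2}a_nh_n$. Then $\Lambda_j(r,\theta)$ is the maximum of $\mathbb E[r(G)f_\theta(G)^2]/\|f\|_{L^2}^2$ over nonzero $f$ of degree at most $j$. The hypercontractive inequality of Nelson (1973) states that $\|f_\theta\|_{L^{1+1/\theta}}\le\|f\|_{L^2}$. Hölder's inequality now gives the first claim.

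For $r=r_\mu$ we have $\mathbb E[r_\mu(G)f(G)^2]=\mathbb Ef(G+\mu)^2$. If $j=\theta=1$, the matrix has determinant $1$ and trace $2+\mu^2$, which gives $\varepsilon_1(1)$. Since $h_n'=\sqrt n\,h_{n-1}$, differentiation has norm $\sqrt j$ on polynomials of degree at most $j$. Translation by $\mu$ thus has norm at most $e^{\mu\sqrt j}$, and $\varepsilon_j(1)\le2\mu\sqrt j$.

As $\|r_\mu\|_{L^s}=e^{\mu^2(s-1)/2}$, the first claim gives $\varepsilon_\infty(\theta)\le\mu^2\theta/(1-\theta)$. For the converse, take $f=r_a$. Then $f_\theta=r_{a\sqrt\theta}$, and the ratio above is $\exp(2\mu a\sqrt\theta-(1-\theta)a^2)$. Choose $a=\mu\sqrt\theta/(1-\theta)$, and apply Fatou's lemma to the partial Hermite sums of $f$. ∎

## B Proofs of Section 3

We complexify $\mathcal H$, and write $u\cdot x=\sum_iu_ix_i$ also for complex $u$. For a profile $r$, let
$$
S=\Sigma_q+\lambda\mathrm{Id},\qquad \xi(x)=S^{(1/\alpha-1)/2}\varphi(x),\qquad Z(u)=\mathbb E_{x\sim q}\big[r(u\cdot x)\,\xi(x)\xi(x)^*\big].
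$$
Then $|\xi(x)|^2\le1/\lambda$ for $\lambda\le1$, and $\mathsf D(k,u)=\frac{\alpha}{\alpha-1}\log\|Z(u)\|_\alpha$ if $r$ is normalized. By homogeneity, the comparison with the classical Rényi divergence says that for every function $h\ge0$,
$$
\big\|\mathbb E_q[h\,\xi\xi^*]\big\|_\alpha\le(\mathbb E_q h^\alpha)^{1/\alpha}. \tag{2}
$$

### B.1 Auxiliary results

We call a profile *regular* if it is positive, extends to an entire function, and satisfies $|r^{(n)}(t)|\le\nu^nr(t)$ for some $\nu>0$ and all $n\ge1$, $t\in\mathbb R$. By Taylor's formula,
$$
|r(t+s)-r(t)|\le(e^{\nu|s|}-1)\,r(t),\qquad t\in\mathbb R,\ s\in\mathbb C. \tag{3}
$$
In particular $|r(s)|\le r(0)e^{\nu|s|}$, so $Z(u)$ is an entire function of $u\in\mathbb C^d$.

**Lemma 1.** *For every profile $r$, $\theta<1$ and $\eta>0$, there is a regular profile $\tilde r\ge r$ such that $\Lambda_j(\tilde r,\theta)\le\Lambda_j(r,\theta)+\eta$ for all $j$.*

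*Proof.* Let $r(t)\le Ce^{c|t|}$ and $\eta'>0$. Choose $T$ such that $Ce^{c|t|}\le\eta'\cosh(2ct)$ for $|t|\ge T$. Take a continuous function on $[-T-1,T+1]$ that lies between $0$ and $r$, equals $r$ on $[-T,T]$, and vanishes at the endpoints. Its periodic extension $\bar r$ also satisfies $\bar r(t)\le Ce^{c|t|}$.

Choose a trigonometric polynomial $P$ with $\bar r<P\le\bar r+\eta'$, and let $\tilde r(t)=P(t)+\eta'\cosh(2ct)$. Both summands are regular, the first because $\min P>0$. Hence $\tilde r$ is regular. Moreover, $0\le\tilde r-r\le3\eta'\cosh(2ct)$. Since $\Lambda_j$ is subadditive in the profile, Proposition 1 gives the claim for small $\eta'$. ∎

**Lemma 2.** *Let $r$ be regular. There are $c_0,\lambda_0>0$, depending only on $r$, with the following property. Let $\lambda\le\lambda_0$ and $\eta\in(0,1]$. Let $u$ be a real unit vector, and let $\zeta\in\mathbb C^d$ satisfy $|\zeta|\le c_0\eta/\sqrt L$. Then there is an operator $K\succeq0$ with $\operatorname{tr}K\le\lambda$ such that*
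$$
|\langle f,(Z(u+\zeta)-Z(u))f\rangle|\le\eta\,\langle f,(Z(u)+K)f\rangle\qquad\text{for all }f\in\mathcal H .
$$

*Proof.* Let $Y=\nu|\zeta\cdot x|/\eta$. By convexity,
$$
e^{\eta Y}-1\le\eta(e^Y-1)\le\eta\big(1+e^Y\mathbf 1_{Y>\log2}\big).
$$
By (3), the inequality holds with $K=\mathbb E_q[r(u\cdot x)e^Y\mathbf 1_{Y>\log2}\,\xi\xi^*]$.

We have $Y\le|Y_1|+|Y_2|$, where $Y_1,Y_2$ are centered Gaussians of variance at most $\nu^2c_0^2/L$. For small $c_0$ this gives $\Pr(Y>\log2)\le4\lambda^6$, while $r(u\cdot x)e^Y$ has a bounded second moment. By Cauchy–Schwarz, $\operatorname{tr}K\le C\lambda^{-1}\lambda^3$, which is at most $\lambda$ for small $\lambda$. ∎

For Hilbert-space-valued functions of a standard Gaussian variable $t$, let $\Pi_n$ be the projection onto Hermite degree $n$. We define $\Pi_{\le n}$ and $\Pi_{\ge n}$ accordingly.

**Lemma 3.** *Let $\Phi$ be a Hilbert-space-valued function that is holomorphic near the disc $\{|t|\le R\}$, with $|\Phi|\le B$ on the disc. Then for all $n\ge0$,*
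$$
\big\|\Pi_{\ge n}\big(\mathbf 1_{|t|\le R/2}\,\Phi\big)\big\|_{L^2}^2\le4B^2(4n/R^2)^n .
$$

*Proof.* The case $n=0$ is clear. Otherwise, let $P$ be the Taylor polynomial of $\Phi$ of degree $n-1$. The $i$-th Taylor coefficient has norm at most $BR^{-i}$. For $|t|\le R/2$, this gives $|\Phi-P|\le2B(|t|/R)^n$. For $|t|>R/2$, it gives
$$
|P|\le B\sum_{i<n}2^{-i}(2|t|/R)^i\le2B(2|t|/R)^n.
$$
Thus $|\mathbf 1_{|t|\le R/2}\Phi-P|\le2B(2|t|/R)^n$ on $\mathbb R$. Since $\Pi_{\ge n}P=0$ and $\mathbb EG^{2n}\le n^n$, the claim follows. ∎

**Lemma 4** (Crouzeix and Palencia, 2017). *Let $A$ be a bounded operator on a complex Hilbert space, with numerical range $W(A)=\{\langle f,Af\rangle:|f|=1\}$. If $\psi$ is holomorphic near the closure of $W(A)$, then $\|\psi(A)\|\le(1+\sqrt2)\sup_{W(A)}|\psi|$.*

### B.2 The moment bound

**Proposition 2.** *Assume (1) with $0<\theta<1$. Let $r$ be a regular profile with $\mathbb E\,r(G)\ge1$, and let $u$ be uniform on the sphere. Then*
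$$
\limsup_{d\to\infty}\ \sup_k\ \big(\mathbb E\operatorname{tr}Z(u)^\alpha\big)^{1/\alpha}\le\Lambda_j(r,\theta).
$$

*Proof.* Here $\alpha\sim\log b/\log(1/\theta)$, so $\alpha\to\infty$ and $\alpha=O(\log d)$. We take $d$ large. No constant $C$ or $o(1)$ term below depends on the kernel.

**Step 1: the test operators.** For $0\le\operatorname{Re}z\le1$, define
$$
X(u)=Z(u)+\lambda\mathrm{Id},\qquad F_z(u)=\big(\mathrm{Id}-\lambda X(u)^{-1}\big)X(u)^{\alpha(1-z)/2},\qquad F=F_{1/\alpha}.
$$
For real unit $u$, let $Q(u)=\operatorname{tr}[Z^2X^{\alpha-2}]$. Let $\bar Q=\mathbb E\,Q(u)$ and $V=\bar Q^{1-1/\alpha}$. These are finite because $\operatorname{tr}Z\le C/\lambda$. Since $\operatorname{tr}Z^\alpha\le Q$, it suffices to prove that
$$
\bar Q\le(\Lambda_j(r,\theta)+o(1))\,V. \tag{4}
$$
As $\Lambda_j\ge1$, we may assume that $\bar Q\ge1$.

Inspecting the eigenvalues of $Z$ gives
$$
\|F^2\|_{\alpha/(\alpha-1)}\le Q^{1-1/\alpha},\qquad \|X\|^\alpha\le1+4Q. \tag{5}
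$$
For the second bound, note that $\|X\|>1$ implies $\|Z\|\ge\|X\|/2$.

An eigenvalue $y$ of $Z$ contributes $\lambda y^2(y+\lambda)^{\alpha-3}$ to $Q-\operatorname{tr}[F^2Z]$. This is at most $2\lambda y^2(y+\lambda)^{\alpha-2}$ if $y+\lambda\ge1/2$, and at most $2^{2-\alpha}\lambda y$ otherwise. So $Q-\operatorname{tr}[F^2Z]\le2\lambda Q+C2^{-\alpha}$. Taking $x\sim q$ independent of $u$, we obtain
$$
(1-o(1))\,\bar Q\le\mathbb E\big[r(u\cdot x)\,|F(u)\xi(x)|^2\big]. \tag{6}
$$

**Step 2: moving $u$ along $x$.** Write $u=g/|g|$, where $g\sim q$ is independent of $x$. Let
$$
v=x/|x|,\qquad t=g\cdot v,\qquad w=g-tv,\qquad u_0=w/|w|.
$$
Then $t\sim N(0,1)$ is independent of $(x,w)$, and $u_0$ is uniform on the sphere by rotation invariance. Also,
$$
u=u(t):=\frac{w+tv}{\sqrt{|w|^2+t^2}},\qquad u\cdot x=\frac{t\,|x|}{\sqrt{|w|^2+t^2}} .
$$
Let $\mathcal G$ be the event that $|x|$ and $|w|$ are both within $d^{1/4}$ of $\sqrt d$. By Gaussian concentration, $\Pr(\mathcal G^c)\le4e^{-\sqrt d/4}$.

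Fix $(x,w)\in\mathcal G$. The function $u(t)$ is holomorphic for complex $|t|\le|w|/2$, and there $|u(t)-u_0|\le2|t|/|w|$. Set
$$
R=\frac{c_0\sqrt b}{4\alpha}=b^{1/2+o(1)}.
$$
For $|t|\le R$, we get $|u(t)-u_0|\le c_0/(\alpha\sqrt L)$. We apply Lemma 2 with $\eta=1/\alpha$, and use $K\preceq\lambda\mathrm{Id}$. It shows that the numerical range of $X(u(t))$ lies in
$$
\Omega=\{a(1+s):\ \lambda\le a\le\|X(u_0)\|,\ s\in\mathbb C,\ |s|\le1/\alpha\}.
$$
This is a compact subset of the open right half-plane. Hence $F_z(u(t))$, defined with principal powers, is holomorphic in $t$.

Every $y\in\Omega$ satisfies $|\arg y|\le2/\alpha$ and $\lambda/2\le|y|\le(1+1/\alpha)\|X(u_0)\|$. Lemma 4 therefore yields
$$
\|F_z(u(t))\|\le Ce^{|\operatorname{Im}z|}\,\|X(u_0)\|^{\alpha(1-\operatorname{Re}z)/2},\qquad |t|\le R. \tag{7}
$$

Let $\mathcal L$ be the Hilbert space of square-integrable $\mathcal H$-valued functions of $(x,w,t)$. The projections $\Pi_n$ act on it through $t$. Define
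$$
\Xi_z=\mathbf 1_{\mathcal G}\,\mathbf 1_{|t|\le R/2}\,F_z(u(t))\,S^{(z-1)/2}\varphi(x)\in\mathcal L,\qquad \Xi=\Xi_{1/\alpha}.
$$
We have $|S^{(z-1)/2}\varphi(x)|^2\le\lambda^{-(1-\operatorname{Re}z)}$. Apply Lemma 3 with the bound (7) for each $(x,w)$, and average using (5) and Jensen's inequality. This gives, for all $n\ge0$,
$$
\|\Pi_{\ge n}\Xi_z\|_{\mathcal L}^2\le Ce^{2|\operatorname{Im}z|}\Big(\frac{4n}{R^2}\Big)^n\Big(\frac{5\bar Q}{\lambda}\Big)^{1-\operatorname{Re}z}. \tag{8}
$$

**Step 3: interpolation.** Set
$$
M=\lceil\alpha^2\rceil,\qquad \beta=\frac{R^2}{8M},\qquad \mathsf N=\sum_{n\ge0}\min(n,M)\,\Pi_n .
$$
Since $\beta=b^{1+o(1)}$, we have $\beta^{-1/\alpha}\to\theta$.

Consider $\Psi(z)=e^{z^2}\beta^{z\mathsf N/2}\,\Xi_z$. For fixed $d$, the self-adjoint operators $\mathsf N$, $\log S$ and $\log X(u)$ are bounded, uniformly over real unit $u$. So $\Psi$ is holomorphic and bounded on the strip $0\le\operatorname{Re}z\le1$.

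If $\operatorname{Re}z=0$, then $\beta^{z\mathsf N/2}$ is unitary. Dropping the indicators and using the independence of $u$ and $x$, we get
$$
\|\Psi(z)\|_{\mathcal L}^2\le\mathbb E\operatorname{tr}\big[F_z(u)\,\Sigma_qS^{-1}F_z(u)^*\big]\le\mathbb E\operatorname{tr}\big[F_z(u)F_z(u)^*\big]=\bar Q .
$$
If $z=1+iy$, then (8) gives
$$
\|\Psi(z)\|_{\mathcal L}^2\le e^{2-2y^2}\sum_{n=0}^M\beta^n\|\Pi_{\ge n}\Xi_z\|_{\mathcal L}^2\le Ce^{-2y^2+2|y|}\sum_{n=0}^M2^{-n}\le C .
$$
The three lines theorem at $z=1/\alpha$ now yields
$$
\big\|\beta^{\mathsf N/(2\alpha)}\,\Xi\big\|_{\mathcal L}^2\le C^{1/\alpha}\bar Q^{1-1/\alpha}=(1+o(1))\,V. \tag{9}
$$

**Step 4: removing the tails.** Let $\mathcal B=\mathcal G^c\cup\{|t|>\alpha^{3/2}\}$. Since $\alpha=O(\log d)$, we have $\Pr(\mathcal B)\le Ce^{-\alpha^3/2}$. Condition on $g$, and use Hölder's inequality for traces together with (2) and (5):
$$
\begin{aligned}
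\mathbb E\big[\mathbf 1_{\mathcal B}\,r(u\cdot x)|F(u)\xi(x)|^2\big]
&\le\mathbb E_g\Big[Q(u)^{1-1/\alpha}\big(\mathbb E_x[\mathbf 1_{\mathcal B}\,r(u\cdot x)^\alpha]\big)^{1/\alpha}\Big]\\
&\le V\,\|r\|_{L^{2\alpha}}\Pr(\mathcal B)^{1/(2\alpha)}\\
&\le CVe^{\nu^2\alpha-\alpha^2/4}=o(V).
\end{aligned}
$$
Outside $\mathcal B$ we have $F(u)\xi(x)=\Xi$, because $\alpha^{3/2}\le R/2$. There we also have $|u\cdot x-t|\le C\alpha^{3/2}d^{-1/4}$, so $r(u\cdot x)\le(1+o(1))\,r(t)$ by (3). With $\rho(t)=\mathbf 1_{|t|\le\alpha^{3/2}}\sqrt{r(t)}$, inequality (6) becomes
$$
(1-o(1))\,\bar Q\le\|\rho\,\Xi\|_{\mathcal L}^2+o(V). \tag{10}
$$

**Step 5: summing over Hermite degrees.** Since $r\le C(r_\nu+r_{-\nu})$, Proposition 1 and symmetry give $\mathbb E[r(G)h_n(G)^2]\le Ce^{2\nu\sqrt n}$. As $\Pi_n\Xi$ is $h_n(t)$ times a function of $(x,w)$, it follows that
$$
\|\rho\,\Pi_n\Xi\|_{\mathcal L}\le Ce^{\nu\sqrt n}\,\|\Pi_n\Xi\|_{\mathcal L}. \tag{11}
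$$
Fix $\theta'\in(\theta,1)$ and an integer $J$, and let $J'=\min(j,J)$. For large $d$ we have $M>J$. We split the degrees into four ranges.

- *Degrees $n\le J'$.* By the definition of $\Lambda_j$ and by (9),
$$
\|\rho\,\Pi_{\le J'}\Xi\|_{\mathcal L}^2\le\Lambda_j(r,\theta)\sum_{n\le J'}\theta^{-n}\|\Pi_n\Xi\|_{\mathcal L}^2\le(\Lambda_j(r,\theta)+o(1))\,V .
$$
- *Degrees $J'<n\le J$.* These occur only if $\kappa<\infty$, and then $n>\kappa$ and $R^2=d^{1+o(1)}$. By (8) and (11), each satisfies $\|\rho\,\Pi_n\Xi\|_{\mathcal L}^2\le d^{\kappa-n+o(1)}V=o(V)$.
- *Degrees $J<n<M$.* By (9) and (11), the norms $\|\rho\,\Pi_n\Xi\|_{\mathcal L}$ sum to at most $\eta_J\sqrt V$, where $\eta_J=C\sum_{n>J}e^{\nu\sqrt n}\theta'^{\,n/2}$.
- *Degrees $n\ge M$.* By (9), $\|\rho\,\Pi_{\ge M}\Xi\|_{\mathcal L}^2\le Ce^{\nu\alpha^{3/2}}\theta'^{\,\alpha^2}V=o(V)$.

Hence $\|\rho\,\Xi\|_{\mathcal L}\le\big(\sqrt{\Lambda_j(r,\theta)}+\eta_J+o(1)\big)\sqrt V$. Since $\eta_J\to0$ as $J\to\infty$, inequality (10) implies (4). ∎

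### B.3 Proof of Theorem 1

*Case $0<\theta<1$.* Replace $r$ by the majorant of Lemma 1, which can only increase $\|Z(u)\|_\alpha$. Since $\alpha\to\infty$, the claim follows from Proposition 2 and Markov's inequality.

For the other cases, take $\theta_1\in(0,1)$ and let $\alpha_1=\log b/\log(1/\theta_1)$. The first case applies to the order $\alpha_1$. We denote the corresponding operator by $Z_1(u)$.

*Case $\theta=0$.* For large $d$ we have $\alpha\le\alpha_1$. By monotonicity in the order, the claim holds with $\varepsilon_j(\theta_1)$ in place of $\varepsilon_j(0)=0$. By Proposition 1, $\varepsilon_j(\theta_1)\to0$ as $\theta_1\to0$.

*Case $\theta=1$, $\kappa<\infty$.* Since $S\succeq\lambda\mathrm{Id}$,
$$
\mathsf D(k,u)\le D_{\infty,\lambda}(\Sigma_{p_u}\|\Sigma_q)=\log\big\|S^{-\frac1{2\alpha_1}}Z_1(u)S^{-\frac1{2\alpha_1}}\big\|\le\frac L{\alpha_1}+\log\|Z_1(u)\|_{\alpha_1}.
$$
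So the claim holds with the bound $\kappa\log(1/\theta_1)+\varepsilon_j(\theta_1)$. Since $j$ is finite, this tends to $\varepsilon_j(1)$ as $\theta_1\to1$.

*Case $\theta=1$, $\kappa=\infty$.* Polynomials are dense in $L^2$, so $\Lambda_\infty(r,1)=\sup r$ by Fatou's lemma. The bound $\mathsf D(k,u)\le\log\sup r$ always holds. ∎

### B.4 Proof of Theorem 2

By rotation invariance, we may take $u$ to be the first coordinate vector. Since the value does not depend on $u$, Theorem 1 bounds its limit superior. It remains to prove the lower bound.

Define $\tau\in(0,1)$ by $\ell^2=2(1-\tau)^2/\tau$, and let $a=\sqrt{(1+\tau)/(1-\tau)}$. Mehler's formula (see Rasmussen and Williams, 2006, Section 4.3.1) reads
$$
e^{-(t-t')^2/\ell^2}=\sum_{n\ge0}s_ne_n(t)e_n(t'),\qquad s_n=(1-\tau)\tau^n,\qquad e_n(t)=\sqrt a\,e^{-(a^2-1)t^2/4}h_n(at),
$$
where the $e_n$ are orthonormal in $L^2$. Let $A_{nn'}=\mathbb E[r(G)e_n(G)e_{n'}(G)]$.

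The kernel and both laws are products over coordinates. The last $d-1$ coordinates contribute the same tensor factor $\operatorname{diag}(s_n)^{\otimes(d-1)}$ to both covariance operators. Let $(\omega_i)_i$ be its eigenvalues, which sum to $1$. Then
$$
Z(u)=\bigoplus_i\omega_i^{1/\alpha}\,Y_{\lambda/\omega_i},\qquad (Y_y)_{nn'}=c_n(y)c_{n'}(y)A_{nn'},\qquad c_n(y)^2=s_n(s_n+y)^{1/\alpha-1}.
$$
If the eigenvalues $\omega_i\ge\omega_*$ have total mass $\pi_*>0$, it follows that
$$
\|Z(u)\|_\alpha\ge\pi_*^{1/\alpha}\inf_{0<y\le\lambda/\omega_*}\|Y_y\|_\alpha. \tag{12}
$$

For both bandwidths, $\tau=b^{-1+o(1)}$. Hence $\tau^{1/\alpha}\to\theta$, and $\alpha\to\infty$ because $\theta>0$. By dominated convergence, $A_{nn'}\to\mathbb E[r(G)h_n(G)h_{n'}(G)]$.

Suppose that $\pi_*$ stays bounded away from zero, and that $\lambda/\omega_*=o(\tau^J)$ for a fixed $J$. Then $c_n(y)^2\to\theta^n$ for $n\le J$, uniformly in $y\le\lambda/\omega_*$. Keeping only the indices $n,n'\le J$ in (12) gives $\liminf\mathsf D(k_d,u)\ge\varepsilon_J(\theta)$. We now choose $\omega_*$.

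If $\kappa<\infty$, then $\tau\asymp1/d$. Take $\omega_*=\pi_*=(1-\tau)^{d-1}\asymp1$. As $\lambda\to0$ and $\kappa\notin\{1,2,\dots\}$, we have $\lambda=o(d^{-j})$. So we may take $J=j$.

If $\kappa=\infty$, then $\tau\asymp1/(b\log^2b)$. Let $H(\tau)=\sum_ns_n\log(1/s_n)=O(\tau\log(1/\tau))$. Then
$$
\sum_i\omega_i\log(1/\omega_i)=(d-1)H(\tau)=O(L/\log b)=o(L).
$$
By Markov's inequality, $\omega_*=\sqrt\lambda$ gives $\pi_*\to1$. Since $\sqrt\lambda$ decays faster than every power of $d$, every $J$ is allowed. ∎

## C Proofs of Section 4

***Proof of Theorem 3.*** *Part 1.* The reductions in Appendix B.3 hold for each kernel and direction separately, so we may assume $0<\theta<1$ and $m\ge1$. We construct a uniform direction that is close to $u$ and independent of the kernel.

Let $P$ be the projection onto the span of the samples $x_1,\dots,x_m\sim p_u$. Write $x_i=t_iu+y_i$, where the $y_i$ are independent standard Gaussian vectors in $u^\perp$. The Gram matrix $\Gamma$ of the $x_i$ dominates that of the $y_i$.

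The smallest singular value of a standard Gaussian $(d-1)\times m$ matrix is at least $\sqrt{d-1}-\sqrt m-s$ with probability at least $1-e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Since $m=o(d)$, we have $\Gamma\succeq(d/2)\mathrm{Id}$ with probability tending to one. With $t=(t_i)_i$, this gives
$$
|Pu|^2=t^\top\Gamma^{-1}t=O_P(m/d).
$$

Given the samples, $u$ has density proportional to $\prod_ir(u\cdot x_i)$, which depends only on $Pu$. So $w=(u-Pu)/|u-Pu|$ is conditionally uniform on the unit sphere of $\ker P$. Take an independent uniform unit vector $\tilde u$, and let
$$
u'=P\tilde u+|\tilde u-P\tilde u|\,w .
$$
Then $u'$ is uniform conditionally on all the samples. Moreover,
$$
|u-u'|\le2|Pu|+2|P\tilde u|=O_P\big(\sqrt{m/d}\big)=o_P(L^{-1/2}).
$$

Form $Z$ with a regular majorant from Lemma 1. For each fixed $\eta\in(0,1]$, Lemma 2 shows that, with probability tending to one,
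$$
\|Z(u)\|_\alpha\le(1+\eta)\|Z(u')\|_\alpha+\lambda .
$$
Proposition 2 is uniform in the kernel, so it applies to $Z(u')$ conditionally on the samples. Markov's inequality concludes the proof.

*Part 2.* Let $\bar x$ be the mean of the $m$ samples, and let $v=\bar x/|\bar x|$. We have $u\cdot\bar x=\mu+o_P(1)$ and $|\bar x|^2=O_P(1+d/m)$. Since $L\to\infty$ and $mL/d\to\infty$, it follows that $(u\cdot v)\sqrt L\to\infty$ in probability.

Let $B=\{x:v\cdot x>T\}$, where $T\sim\sqrt{2L}$ is chosen so that $q(B)=\lambda$. Take $\varphi=(\mathbf 1_B,\mathbf 1_{B^c})$. Under $p_u$ we have $v\cdot x\sim N(\mu\,u\cdot v,1)$. Hence, when $u\cdot v\ge0$,
$$
\mathsf D(k,u)\ge\log\frac{p_u(B)}{2\lambda}\ge\mu(u\cdot v)T-\frac{\mu^2}2-\log2 ,
$$
which tends to infinity in probability. ∎

## D Proofs of Section 5

***Proof of Corollary 2.*** The first claim is Theorem 2 with $\theta=1$. For the second, it suffices to take $\alpha=\infty$. Theorem 1 then bounds $D_{\infty,\lambda}(\Sigma_{p_u}\|\Sigma_q)$, and it remains to treat the reverse order.

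The substitution $f(t)\mapsto f(\mu-t)$ exchanges $\mathbb Ef(G)^2$ and $\mathbb Ef(G+\mu)^2$. Hence the minimum of $\mathbb E[r_\mu(G)f(G)^2]/\mathbb Ef(G)^2$ over degrees at most $j$ is $e^{-\varepsilon_j(1)}$, which exceeds $e^{-\varepsilon}$.

For a constant $A>1$, consider the profile $h=(A-r_\mu)_+=A-r_\mu+(r_\mu-A)_+$. Since $j$ is finite, $\Lambda_j((r_\mu-A)_+,1)\to0$ as $A\to\infty$. So we can fix $A$ such that $\Lambda_j(h,1)<A-e^{-\varepsilon}$.

Apply Theorem 1 to the profile $h/\mathbb Eh(G)$, with order $\infty$ and regularization $\lambda/A$. With probability tending to one,
$$
A\Sigma_q-\Sigma_{p_u}\preceq\mathbb E_q[h(u\cdot x)\varphi(x)\varphi(x)^*]\preceq(A-e^{-\varepsilon})\Big(\Sigma_q+\frac\lambda A\mathrm{Id}\Big).
$$
Rearranging gives $\Sigma_q\preceq e^\varepsilon(\Sigma_{p_u}+\lambda\mathrm{Id})$. ∎

***Proof of Corollary 3.*** If $L=o(d)$, every subsequence has a further subsequence that satisfies (1) with $\theta=0$. Theorem 1 and the constant kernel show that the limit is $0$.

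Otherwise, $L\ge cd$ along a subsequence, for some $c>0$. In the notation of Appendix B.4, take the RBF kernel with a fixed $\tau$ such that $H(\tau)<c/2$. Under the weights $\omega_i$, the variable $\log(1/\omega_i)$ is a sum of $d-1$ i.i.d. terms with mean $H(\tau)$. By the law of large numbers, $\omega_*=\sqrt\lambda$ gives $\pi_*\to1$. Also,
$$
\operatorname{tr}Y_y^\alpha\ge\sum_n\big(c_n(y)^2A_{nn}\big)^\alpha,
$$
and the right-hand side increases to $\sum_ns_nA_{nn}^\alpha$ as $y\downarrow0$.

We have $\sum_ns_n=\sum_ns_nA_{nn}=1$, while $A_{00}=\exp(-\mu^2(a^2-1)/(2a^2))<1$. The strict form of Jensen's inequality gives $\sum_ns_nA_{nn}^\alpha>1$. By (12), the RKRD stays bounded below by a positive constant along the subsequence. ∎
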